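# The Optimal Dimension for Embedding Nominal Data into Manifolds of Nonnegative Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** Records of $s$ nominal attributes, each with $a\ge2$ values, form a Hamming space. For $2\le D\le\sqrt s$ we find the least dimension of a complete Riemannian manifold of nonnegative Ricci curvature into which this space embeds with distortion $D$. Up to absolute constants it is
$$\frac{s^2}{D^2}\,\log\frac{as}{D^2},$$
and this order is attained on a sphere with a non-round metric of positive Ricci curvature. Distortion $1+\varepsilon$ is attained in dimension $O_\varepsilon(s^2\log(as))$. We deduce the dimension needed, in this class of manifolds, for globally optimal k-means partitions of continuous-nominal data to approximate the size-normalized within index. We also embed every finite metric space $U$ of aspect ratio $\Lambda$, with distortion $1+\varepsilon$, into a Ricci-positive sphere of dimension $O_\varepsilon(\Lambda^2\log|U|)$.

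## 1 Introduction

The k-means algorithm needs centroids, which nominal data do not have. Denisiuk and Grabowski [5] therefore embed the Hamming space of $s$ nominal attributes into a Riemannian manifold $M$ and cluster on the cylinder $\mathbb R^p\times M$. For binary attributes the best distortion in Euclidean space is $\sqrt s$, by Enflo's theorem [6]. They lower it to less than $\frac34\sqrt s$ on the round sphere. They then ask whether another geometry gives significantly better distortion, and whether some Riemannian manifold makes k-means really good with respect to the within index.

With no restriction on curvature, distortion is no obstacle: every finite metric embeds almost isometrically into a surface formed of thin tubes [10]. Nonnegative *sectional* curvature is too restrictive. Ohta's theorem on Markov type [13] and the random walk argument of [9] force distortion of order at least $\sqrt s$ in every dimension. We study the intermediate class of manifolds with nonnegative *Ricci* curvature. It contains the Euclidean spaces, spheres and cylinders of [5].

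In this class the distortion problem has a sharp answer. Suppose that each attribute has $a$ values, and let $1\le D\le\sqrt s$. Distortion $D$ requires dimension of order at least $(s/D)^2\log(as/D^2)$ (Theorem 1). For fixed $\varepsilon>0$, a Ricci-positive sphere whose dimension has this order achieves distortion $(1+\varepsilon)D$ (Theorem 2). Thus for binary data the round sphere is optimal up to a constant factor in dimension $O(s)$, while in dimension of order $s^2\log s$ the distortion can be brought down to $1.01$. Section 5 turns this into matching bounds for globally optimal k-means partitions (Theorem 3). Section 6 treats arbitrary finite metrics (Theorems 4 and 5).

Several ideas come from earlier work. The lower bound combines Wang's Harnack inequality [15], Assouad's method from estimation theory [1], and an inequality of Ivanisvili, van Handel and Volberg [8]. Dimension-dependent bounds for cubes in normed spaces were studied by discrete heat flow in [7]. The upper bound offsets negative Ricci curvature by many extra directions along which the metric shrinks, a principle due to Nabonnand [12], Bérard-Bergery [3] and Wei [16]. We prove a quantitative version of it on the sphere (Lemma 2). We apply this to a model of the Hamming metric whose Ricci curvature is only logarithmically negative (Lemmas 3 and 4).

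## 2 Technical Preliminaries

Manifolds are smooth and connected. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

**Definition 1** Let $a\ge2$, $s\ge1$ and $H=\{1,\dots,a\}^s$. The Hamming metric is $d_H(n,n')=|\{j: n_j\ne n'_j\}|$.

The factor $1/s$ used in [5] only changes the scale. For domains of unequal sizes, our upper bounds hold with the largest size in place of $a$, and our lower bounds with the smallest.

**Definition 2** A map $f:(U,d)\to(U',d')$ has distortion at most $D$ if, for some $c>0$ and all $v,v'\in U$,
$$c\,d(v,v')/D\le d'(f(v),f(v'))\le c\,d(v,v').$$

**The heat semigroup.** Let $M$ be complete, of dimension $N$, with $\operatorname{Ric}\ge0$. The semigroup $P_t=e^{t\Delta}$ is given by probability measures $p_t(z,\cdot)$, and
$$\int d(z,z')^2\,p_t(z,dz')\le 2Nt,\tag{1}$$
$$|\nabla P_t\varphi|\le P_t|\nabla\varphi|,\tag{2}$$
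$$P_t\varphi(z)\le e^{d(z,z')^2/(4t)}\,\big(P_t(\varphi^2)(z')\big)^{1/2}.\tag{3}$$
Inequality (1) follows from the Laplacian comparison $\Delta d^2\le2N$. Inequality (2) holds for compactly supported Lipschitz functions [2, 14]. Inequality (3) holds for bounded measurable $\varphi\ge0$ [15].

**An inequality on the cube.** Let $\Theta$ map $\{-1,1\}^s$ into a normed space. Let $n$ be uniform on the cube, and let $n^j$ be $n$ with its $j$-th sign changed. Theorem 1.2 of [8], applied to the norm, gives
$$\mathbb E\|\Theta(n)-\Theta(-n)\|\le\frac\pi2\,\sup_\delta\,\mathbb E\Big\|\sum_{j=1}^s\delta_j\big(\Theta(n)-\Theta(n^j)\big)\Big\|.\tag{4}$$
The supremum is over independent variables $\delta_j$ of mean $0$ and variance $1$ that are independent of $n$.

**Curvature formulas.** We use two standard computations (see [4, Chaps. 1 and 9]). In dimension $N$,
$$\operatorname{Ric}_{F^{-2}g}=\operatorname{Ric}_g+(N-2)\frac{\nabla^2F}{F}+\Big(\frac{\Delta F}{F}-(N-1)\frac{|\nabla F|^2}{F^2}\Big)g,\tag{5}$$
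where derivatives are taken in $g$.

Next let $g=g_B+G$ be a metric on $B\times B'$, where the metric $G$ on $B'$ depends on the point of $B$. In normal coordinates on $B$ put $S_i=\frac12G^{-1}\partial_iG$. At the center of these coordinates, for $X$ tangent to $B'$,
$$\begin{aligned}
\operatorname{Ric}(\partial_i,\partial_l)&=\operatorname{Ric}_B(\partial_i,\partial_l)-\partial_i\operatorname{tr}S_l-\operatorname{tr}(S_iS_l),\\
\operatorname{Ric}(\partial_i,X)&=(\operatorname{div}_GS_i-d\operatorname{tr}S_i)(X),\\
\operatorname{Ric}(X,X)&=\operatorname{Ric}_G(X,X)-\sum\nolimits_i\big\langle(\partial_iS_i+(\operatorname{tr}S_i)S_i)X,X\big\rangle .
\end{aligned}\tag{6}$$

Finally, call unit vectors *almost orthogonal* if their pairwise scalar products are at most $1/10$ in absolute value. Random sign vectors and Hoeffding's inequality show that $\mathbb R^b$ contains $a$ such vectors when $b\ge C\log a$. We also fix a smooth nonincreasing function $\zeta$ that equals $1$ near $(-\infty,0]$ and $0$ near $[1,\infty)$.

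## 3 Low-Dimensional Embeddings of the Hamming Metric

Heat flow for time $t$ changes distances by at most $O(\sqrt{Nt})$. It also imposes Euclidean behavior on a scale that does not depend on $N$. The next lemma makes this precise.

**Lemma 1** *Let $M$ be complete, of dimension $N$, with $\operatorname{Ric}\ge0$. Let $U\subset M$ be finite and $t>0$. There is a map $\Theta:M\to\ell_\infty(U)$ with the following properties.*

(a) *$\|\Theta(v)-\Theta(v')\|\ge d(v,v')-2\sqrt{2Nt}$ for $v,v'\in U$.*

(b) *For each $o\in M$, the span of all differences $\Theta(z)-\Theta(z')$ carries a Euclidean norm $|\cdot|_o\ge\|\cdot\|$ such that*
$$|\Theta(z)-\Theta(z')|_o\le e^{r^2/(4t)}\,d(z,z')$$
*whenever some shortest path from $z$ to $z'$ stays within distance $r$ of $o$.*

*Proof* For $v\in U$ put $\varphi_v=(\operatorname{diam}U-d(v,\cdot))_+$, and let $\Theta=(P_t\varphi_v)_{v\in U}$. By (1), $|P_t\varphi_v-\varphi_v|\le\sqrt{2Nt}$. The coordinate $v$ then gives (a).

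Let $\mathcal H$ be the span of the vector fields $\nabla\varphi_v$ in $L^2(p_t(o,\cdot))$. These fields have norm at most $1$. Hence $\Pi V=(\langle V,\nabla\varphi_v\rangle_{\mathcal H})_v$ is an injective contraction from $\mathcal H$ to $\ell_\infty(U)$. Put $|\Pi V|_o=\|V\|_{\mathcal H}$.

If $\varphi$ is a linear combination of the $\varphi_v$, then (2) and (3) give $|\nabla P_t\varphi|\le e^{r^2/(4t)}\|\nabla\varphi\|_{\mathcal H}$ within distance $r$ of $o$. So $\nabla\varphi\mapsto P_t\varphi(z)-P_t\varphi(z')$ is a well-defined functional on $\mathcal H$ of norm at most $e^{r^2/(4t)}d(z,z')$. The vector $V$ representing it satisfies $\Pi V=\Theta(z)-\Theta(z')$. This proves (b). ∎

**Theorem 1** *Suppose that $H$ embeds with distortion at most $D$ into a complete $N$-dimensional manifold with $\operatorname{Ric}\ge0$. Then*
$$N\ge\frac{s^2\log a}{400\,D^2}.\tag{7}$$
*If $D\le\sqrt s$, then also*
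$$N\ge\frac1{3200}\,\frac{s^2}{D^2}\,\log\frac{as}{D^2}.\tag{8}$$

*Proof* Rescale the manifold $M$ so that the embedding $f$ satisfies $d_H(n,n')/D\le d(f(n),f(n'))\le d_H(n,n')$.

*The size of the domains.* Let $t=1/\log a$. Draw $n$ uniformly from $H$, and then draw $z$ from $p_t(f(n),\cdot)$. Let $\hat n(z)$ be a record whose image is nearest to $z$, with ties broken in a fixed order. Then $d_H(n,\hat n)\le2D\,d(f(n),z)$, so (1) gives
$$\mathbb E\,d_H(n,\hat n)\le2D\sqrt{2Nt}.$$

Fix $j$ and condition on all attributes of $n$ except the $j$-th. Let $\pi_\alpha$ be the law of $z$ when $n_j=\alpha$. The sets $E_\alpha=\{z:\hat n_j(z)=\alpha\}$ partition $M$. By (3) and the Cauchy–Schwarz inequality,
$$\frac1a\sum_\alpha\pi_\alpha(E_\alpha)\le\frac{e^{1/(4t)}}a\sum_\alpha\sqrt{\pi_1(E_\alpha)}\le a^{-1/4}<0.85 .$$
Hence $\mathbb E\,d_H(n,\hat n)\ge0.15\,s$, and (7) follows.

*The number of attributes.* Put $\beta=s/D^2$. If $\beta\le128$, then $\log(a\beta)\le8\log a$, and (8) follows from (7).

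Let $\beta>128$ and $t=1/\log\beta$. Restrict $f$ to a copy of $\{-1,1\}^s$ in $H$, and apply Lemma 1 to its image. For fixed $n$, use (b) with $o=f(n)$ and $r=1$. Since $|\cdot|_o$ is Euclidean and the $\delta_j$ are orthonormal,
$$\mathbb E_\delta\Big\|\sum_j\delta_j\big(\Theta(f(n))-\Theta(f(n^j))\big)\Big\|\le\sqrt s\,e^{1/(4t)}=\sqrt s\,\beta^{1/4}.$$
Now (a) and (4) give
$$\sqrt{s\beta}=\frac sD\le2\sqrt{2Nt}+\frac\pi2\sqrt s\,\beta^{1/4}.$$
Since $\beta>\pi^4$, the last term is at most $\frac12\sqrt{s\beta}$. Therefore $N\ge s\beta\log\beta/32$. Together with (7), this gives (8). ∎

## 4 Ricci-Positive Spherical Embedding of the Hamming Metric

In this section we prove that the bound (8) has the right order.

**Theorem 2** *Let $1\le D\le\sqrt s$ and $0<\varepsilon\le1$. For every integer*
$$N\ge\frac C{\varepsilon^3}\,\frac{s^2}{D^2}\,\log\frac{as}{\varepsilon D^2}$$
*there is a smooth metric $g$ of positive Ricci curvature on $\mathbb S^N$ such that $H$ embeds into $(\mathbb S^N,g)$ with distortion at most $(1+\varepsilon)D$.*

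We first show how to transfer a metric with some negative Ricci curvature to a Ricci-positive sphere. Let $q=bs$, and write points of $\mathbb R^q$ as $x=(x_1,\dots,x_s)$ with $x_j\in\mathbb R^b$.

**Definition 3** Let $K>0$ and $R\ge27\sqrt s$. Let $G_\lambda$, $\lambda\in\mathbb R$, be a smooth family of Riemannian metrics on $\mathbb R^q$. Put $S=\frac12G_\lambda^{-1}\partial_\lambda G_\lambda$ and $\dot S=\partial_\lambda S$. The family is a *$(K,R)$-flattening* of a metric $G$ if:

1. $G_\lambda=G$ for $\lambda\le1$, $G_\lambda$ is the standard Euclidean metric for $\lambda\ge3$, and $S\le0$.
2. On each set $\{|x_j|>25\}$, $G_\lambda$ is the sum of $|dx_j|^2$ and a metric in the other variables that does not depend on $x_j$.
3. $\operatorname{Ric}_{G_\lambda}\ge-KG_\lambda$.
4. $q(1+\|S\|^2+\|\dot S\|)\le KR^2$ and $|\operatorname{div}S-d\operatorname{tr}S|\le KR$.

Norms and divergence are taken in $G_\lambda$, and $\|\cdot\|$ is the operator norm.

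**Lemma 2** *Suppose that $G$ has a $(K,R)$-flattening. Let $0<\eta\le10^{-3}$ and $N\ge100KR^2/\eta$. Then $\mathbb S^N=(\mathbb R^q\times\mathbb R^{N-q})\cup\{\infty\}$ has a smooth metric $g$ with $\operatorname{Ric}>0$ such that*
$$\frac{\min\{d_G(x,x'),\,2R\}}{1+\eta}\le d_g\big((x,0),(x',0)\big)\le d_G(x,x')\tag{9}$$
*whenever $|x_j|,|x'_j|\le25$ for all $j$.*

*Proof* *The metric.* Let $\omega:\mathbb R^b\to[0,\infty)$ be the convolution of $(|\cdot|-27)_+^2$ with an even nonnegative mollifier supported in the unit ball. Then $\omega$ vanishes on the ball of radius $26$, and $0\le\nabla^2\omega\le2$. By Jensen's inequality, $\omega\ge(|\cdot|-27)_+^2$. For $z=(x,y)\in\mathbb R^q\times\mathbb R^{N-q}$ put
$$\lambda(z)=R^{-2}\Big(|y|^2+\sum_j\omega(x_j)\Big),\qquad\nu(z)=R^{-2}|z|^2 .$$
Below, $\nabla$ and $\Delta$ without subscripts are Euclidean. Since $q\le KR^2\le N/2$ and $R\ge27\sqrt s$,
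$$\nabla^2\lambda\ge0,\qquad\Delta\lambda\ge\frac N{R^2},\qquad|\nabla\lambda|^2\le\frac{4\lambda}{R^2},\qquad\lambda\le\nu\le(\sqrt\lambda+1)^2.\tag{10}$$
The third inequality holds for any nonnegative function with Hessian at most $2/R^2$.

Fix a smooth convex function $\vartheta$ with $\vartheta(t)=|t|$ for $|t|\ge1$. Let $\Phi$ be the smoothed maximum of $\lambda$ and $2\nu-19$:
$$\Phi=\tfrac12\big(\lambda+2\nu-19+\vartheta(\lambda-2\nu+19)\big)\ge0 .$$
By (10), $\Phi=\lambda$ where $\lambda\le4$, and $\Phi=2\nu-19$ where $\nu\ge20$. Define
$$g_1=|dy|^2+G_{\lambda(z)},\qquad F=1+\eta\Phi,\qquad g=F^{-2}g_1 .$$

*Curvature where $\lambda<4$.* Fix a point. Let $\xi$ consist of $y$ and of those blocks $x_j$ for which $|x_j|>25$ at this point. Nearby, $\lambda$ depends only on $\xi$. By condition 2, $g_1=|d\xi|^2+G'_{\lambda(\xi)}$, where $G'_\lambda$ is a metric in the remaining blocks. It inherits the bounds in conditions 3 and 4.

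Split a tangent vector accordingly as $V=Z+X$. By (6),
$$\begin{aligned}
\operatorname{Ric}_{g_1}(V,V)={}&-(\operatorname{tr}S)\nabla^2\lambda(Z,Z)-(Z\lambda)^2\operatorname{tr}(\dot S+S^2)\\
&+2(Z\lambda)(\operatorname{div}S-d\operatorname{tr}S)(X)+\operatorname{Ric}_{G'}(X,X)\\
&-|\nabla\lambda|^2\big\langle(\dot S+(\operatorname{tr}S)S)X,X\big\rangle-\Delta\lambda\,\langle SX,X\rangle .
\end{aligned}$$
The first term is nonnegative, and $|\nabla\lambda|\le4/R$. With norms taken in $g_1$, conditions 3 and 4 give
$$\operatorname{Ric}_{g_1}(V,V)\ge-21K|V|^2-\Delta\lambda\,\langle SX,X\rangle .$$
Moreover,
$$\nabla^2_{g_1}\lambda(V,V)=\nabla^2\lambda(Z,Z)+|\nabla\lambda|^2\langle SX,X\rangle,\qquad\Delta_{g_1}\lambda\ge\frac N{R^2}-16K .$$

Insert these into (5), with $F=1+\eta\lambda\in[1,1.004]$. The total coefficient of $\langle SX,X\rangle$ is
$$(N-2)\eta|\nabla\lambda|^2/F-\Delta\lambda\le(16\eta-1)N/R^2<0 .$$
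Since $S\le0$, this term is nonnegative and can be dropped. Using $K\le\eta N/(100R^2)$, we obtain
$$\operatorname{Ric}_g(V,V)\ge\Big[-21K+\frac\eta F\Big(\frac N{R^2}-16K-\frac{16\eta N}{R^2}\Big)\Big]|V|^2\ge\frac{\eta N}{2R^2}|V|^2 .$$

*Curvature where $\lambda>3$.* Here $g_1$ is Euclidean. The gradient of $\Phi$ is a convex combination of those of $\lambda$ and $2\nu$, and its Hessian is at least the same combination of their Hessians. So where $\nu\le20$ we have $\nabla^2\Phi\ge0$, $\Delta\Phi\ge N/R^2$ and $|\nabla\Phi|^2\le320/R^2$. By (5),
$$\operatorname{Ric}_g\ge\frac{\eta N}{FR^2}(1-320\eta)\,g_1>0 .$$
Where $\nu\ge20$, we have $\lambda>3$ by (10), and $F=1-19\eta+2\eta|z|^2/R^2$. Thus $g$ is there a round metric in stereographic coordinates, and it extends smoothly over $\infty$.

*Distances.* Since $F\ge1$ and $S\le0$, we have $g\le|dy|^2+G$. This gives the upper bound in (9).

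Both endpoints lie in $\{\lambda=0\}$. On $\{\lambda\le1\}$ we have $g\ge(1+\eta)^{-2}(|dy|^2+G)$, so a path staying there has length at least $d_G(x,x')/(1+\eta)$. Any other path has an initial and a final arc in this set, on each of which $R\sqrt\lambda$ changes by $R$. By (10) and the local splitting of $g_1$, this function is $1$-Lipschitz for $g_1$. Such a path therefore has length at least $2R/(1+\eta)$. ∎

We now construct $G$. Each value of an attribute is placed at the tip of a finger, reached through a cylindrical neck. The necks lengthen when several attributes cross them at the same time. For $D=1$, crossing $j$ necks at once then costs about $\sqrt j\cdot\sqrt j=j$, as the Hamming metric requires.

**One attribute.** Let $b\ge\max\{2,C\log a\}$. Let $o_1,\dots,o_a\in\mathbb R^b$ be almost orthogonal unit vectors multiplied by $20$. Each $o_\alpha$ is at distance at least $18$ from the convex hull of the others.

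Fix a smooth nonincreasing function $u_0:[0,\infty)\to[0,\infty)$, constant near $0$, with
$$u_0(r)=3-2\log r\ \text{ on }[1,2],\qquad u_0(r)=2-\log r\ \text{ on }[3,4],\qquad u_0(r)=0\ \text{ for }r\ge5 .$$
Put
$$u(x)=\sum_\alpha u_0(|x-o_\alpha|),\qquad Y_\theta=(\mathbb R^b,e^{2\theta u}|dx|^2),\qquad Y=Y_1 .$$
The function $u$, its Euclidean gradient and the operator norm of its Euclidean Hessian are bounded by absolute constants. So (5) gives
$$\operatorname{Ric}_{Y_\theta}\ge-Cb\qquad(0\le\theta\le1).\tag{11}$$

Write $r=|x-o_\alpha|$. In $Y$, the *neck* $\{3<r<4\}$ is the product of a round sphere and an interval with arclength coordinate $\tau=e^2\log r$. By inversion, the shell $\{1\le r\le2\}$ is isometric to a Euclidean annulus with radial coordinate $\sigma=e^3/r$. Note that $\sigma$ increases towards $o_\alpha$.

The following function detects whether an attribute has left the tip of its finger.

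**Lemma 3** *There are an absolute constant $v_0>0$ and a smooth function $\chi:Y\to(0,1]$ such that $\chi(o_\alpha)=e^{-bv_0}$, $\chi=1$ outside the balls $\{r<2\}$, and, in the metric of $Y$,*
$$\nabla^2\chi\le Cb,\qquad\Delta\chi\le Cb\chi,\qquad|\nabla\chi|^2\le Cb\chi .$$

*Proof* Fix a smooth nondecreasing function $v$ on $\mathbb R$ that vanishes near $(-\infty,e^3/2]$, equals a constant $v_0>0$ near $[e^3,\infty)$, and satisfies $\sigma v'(\sigma)\le1/2$. Put $\chi=e^{-bv(\sigma)}$ on each shell, and extend it by constants.

Since $v\ge0$ and $v''$ is bounded, $v'^2\le Cv$. Hence
$$b^2v'^2\chi\le Cb\cdot bv\,e^{-bv}\le Cb .$$
This gives the gradient bound. The eigenvalues of $\nabla^2\chi$ are $(b^2v'^2-bv'')\chi\le Cb$ and $-bv'\chi/\sigma\le0$. Finally,
$$\frac{\Delta\chi}\chi=-bv''+bv'\Big(bv'-\frac{b-1}\sigma\Big)\le Cb,$$
because $bv'\le b/(2\sigma)\le(b-1)/\sigma$. ∎

**All attributes.** Fix a smooth function $\psi(\tau)\ge0$ of integral $1$, compactly supported in the interval of the neck. Regard it as a function on $Y$ that vanishes outside the necks. Let $L\ge27$ and $\beta=s/D^2$. On $Y^s$ put
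$$T=D^2-1+\sum_{j=1}^s\chi(x_j),\qquad w=\frac LD\sqrt T,\qquad h_j=1+\theta\,\psi(x_j)\,w .$$
Let $G^\theta$ be the product metric of $Y^s$, with $d\tau_j^2$ replaced by $h_j^2\,d\tau_j^2$ whenever $x_j$ lies in a neck. This is a smooth metric. Put $G=G^1$.

**Lemma 4** *The metric $G$ has a $(Cb,R)$-flattening with $R=Ls/D=L\sqrt{s\beta}$.*

*Proof* Let $G_\lambda=G^{\zeta(\lambda-1)}$ for $\lambda\le2$. For $\lambda\ge2$, let $G_\lambda$ be the product metric of $(Y_{\zeta(\lambda-2)})^s$. Conditions 1 and 2 hold by construction.

For $\lambda\ge2$, condition 3 is (11). On the $j$-th block, $S$ is the scalar $\zeta'u(x_j)$. So $S$ and $\dot S$ are bounded, and
$$\operatorname{div}S-d\operatorname{tr}S=-(b-1)\zeta'\sum_jdu(x_j)$$
has norm at most $Cb\sqrt s$. Condition 4 follows because $R\ge\sqrt s$.

Now let $\lambda\le2$. Fix a point, and let $J$ be the set of indices $j$ for which $x_j$ lies in a neck. If $J$ is empty, the metric is locally that of $Y^s$ and $S=0$. Otherwise it is locally
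$$g_B+\sum_{j\in J}h_j^2\,d\tau_j^2,$$
where $B$ is a product of $s-|J|$ copies of $Y$ and $|J|$ round spheres. Since $\chi=1$ on the necks, $T$ is a function on $B$. Thus $h_j$ depends only on the point of $B$ and on $\tau_j$. With derivatives taken on $B$, Lemma 3 gives
$$|J|\le T\le2s,\qquad\nabla^2T\le Cb,\qquad\Delta T\le CbT,\qquad|\nabla T|^2\le CbT.\tag{12}$$

Let $e_j=h_j^{-1}\partial_{\tau_j}$. The fibers over $B$ are flat. The operators $S_i$ in (6) are diagonal, and along a fiber their $j$-th entry depends only on $\tau_j$. So the mixed components of the Ricci tensor vanish, as do $\operatorname{Ric}(e_i,e_j)$ for $i\ne j$. The other components are
$$\operatorname{Ric}|_{TB}=\operatorname{Ric}_B-\sum_{j\in J}\frac{\nabla^2h_j}{h_j},\qquad
\operatorname{Ric}(e_j,e_j)=-\frac{\Delta h_j}{h_j}-\sum_{i\in J\setminus\{j\}}\frac{\langle\nabla h_i,\nabla h_j\rangle}{h_ih_j}.$$
With $\theta_j=1-1/h_j\in[0,1)$ we have
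$$\frac{\nabla h_j}{h_j}=\theta_j\frac{\nabla T}{2T},\qquad\frac{\nabla^2h_j}{h_j}\le\theta_j\frac{\nabla^2T}{2T}.$$
By (11) and (12), both Ricci expressions are at least $-Cb(1+|J|/T)\ge-2Cb$. This is condition 3.

Next, $S=\sum_{j\in J}\mu_j\,e_j\otimes e_j$, where
$$\mu_j=\frac{\zeta'\psi(x_j)w}{h_j},\qquad\dot\mu_j=\frac{\zeta''\psi(x_j)w}{h_j}-\mu_j^2 .$$
Since $w\le L\sqrt{2\beta}$, we get $\|S\|\le CL\sqrt\beta$ and
$$q(1+\|S\|^2+\|\dot S\|)\le CbsL^2\beta=CbR^2 .$$

Finally, $\operatorname{div}e_j=0$, and the covariant derivative of $e_j$ along itself is $-\nabla h_j/h_j$. Writing $d_B$ for the differential along $B$, we find
$$\operatorname{div}S-d\operatorname{tr}S=-\sum_{j\in J}\frac{d_B(\mu_jh_j)}{h_j}=-(\operatorname{tr}S)\frac{dT}{2T}.$$
By (12), the norm of this form is at most
$$|J|\,\|S\|\,\frac{|\nabla T|}{2T}\le CL\sqrt\beta\,\sqrt{bs}\le CbR .$$
This completes condition 4. ∎

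*Proof of Theorem 2* Let $\eta=\varepsilon/1000$. Take $b=\lceil C\log(a\beta/\eta)\rceil$, with $C$ so large that the points $o_\alpha$ exist and $se^{-bv_0}\le\eta D^2$. The segments $[o_\alpha,o_{\alpha'}]$ have length at most an absolute constant $C_0\ge1$ in $Y$. Put $L=C_0/\eta$ and
$$f(n)=(o_{n_1},\dots,o_{n_s}).$$

To change one attribute, move its block along such a segment and keep the other blocks fixed. On this path $T\le(1+\eta)D^2$, so $w\le L(1+\eta/2)$. The path crosses exactly two necks, both radially. Its length is therefore at most $C_0+2L(1+\eta/2)=2L(1+\eta)$. Hence
$$d_G(f(n),f(n'))\le2L(1+\eta)\,d_H(n,n').$$

For the opposite bound, let $\Psi_\alpha:Y\to[0,1]$ equal $1$ on the ball enclosed by the $\alpha$-th neck and $0$ beyond this neck, with $d\Psi_\alpha=-\psi\,d\tau$ on it. Put
$$\varphi(x)=\sum_j\big(\Psi_{n_j}(x_j)-\Psi_{n'_j}(x_j)\big).$$
Then $\varphi(f(n))-\varphi(f(n'))=2d_H(n,n')$. At every point,
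$$|d\varphi|_G^2\le\sum_{j\in J}\frac{\psi(x_j)^2}{h_j^2}\le\frac{|J|}{w^2}\le\frac{D^2}{L^2}.$$
Hence $d_G(f(n),f(n'))\ge2L\,d_H(n,n')/D$, and this lower bound never exceeds $2R$.

By Lemmas 2 and 4, the map $n\mapsto(f(n),0)$ into $(\mathbb S^N,g)$ has distortion at most $(1+\eta)^2D\le(1+\varepsilon)D$. The required dimension is $CbR^2/\eta\le C\eta^{-3}(s/D)^2b$, as claimed. ∎

Applying Theorem 2 with $D/2$ and $\varepsilon=1$, and comparing with (8), gives the formula in the abstract.

## 5 Clustering Results

Let $p\ge1$. As in [5], records $(x,n)\in\mathbb R^p\times H$ carry the metric $\operatorname{dist}^2=|x-x'|^2+d_H^2(n,n')$. A dataset is a finite multiset of records. For a partition into clusters $C_1,\dots,C_k$, the within index and its size-normalized version are
$$W=\frac12\sum_j\sum_{r,r'\in C_j}\operatorname{dist}^2(r,r'),\qquad
\overline W=\frac12\sum_j\frac1{|C_j|}\sum_{r,r'\in C_j}\operatorname{dist}^2(r,r').$$
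On purely continuous data the k-means objective equals $\overline W$, so this is the index by which we judge k-means.

Let $M$ be a complete manifold. A map $f:H\to M$ gives the map $\imath(x,n)=(x,f(n))$ into the cylinder $\mathbb R^p\times M$. There k-means seeks to minimize
$$\operatorname{cost}=\sum_j\min_z\sum_{r\in C_j}d^2(z,\imath(r)).$$

**Definition 4** The map $f$ is *$\kappa$-good* if, for every dataset and every $k$, each partition into $k$ clusters of minimal cost has $\overline W$ at most $\kappa$ times the minimum of $\overline W$ over such partitions.

**Theorem 3** *Let $p\ge1$ and $1\le\kappa\le s$, and put $N_\kappa=\frac{s^2}\kappa\log\frac{as}\kappa$.*

(a) *A complete manifold with $\operatorname{Ric}\ge0$ that admits a $\kappa$-good map has dimension at least $N_\kappa/3200$.*

(b) *Some Ricci-positive sphere of dimension at most $CN_\kappa$ admits a $5\kappa$-good map.*

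*Proof* (a) Take $n_1\ne n_1'$ and $n_2\ne n_2'$ in $H$, and let $d_i=d(f(n_i),f(n_i'))$. Form a dataset of two groups. The $i$-th group consists of $m_i$ copies of each of $(x_i,n_i)$ and $(x_i,n_i')$. Let $k=3$.

If $|x_1-x_2|$ is large, no cluster of an optimal partition meets both groups. So one group forms a single cluster, and the other can be split at no cost. Keeping the $i$-th group whole costs $m_id_i^2/2$ and gives $\overline W=m_id_H^2(n_i,n_i')/2$. Thus, for all positive integers $m_1,m_2$,
$$m_1d_1^2\le m_2d_2^2\quad\Longrightarrow\quad m_1d_H^2(n_1,n_1')\le\kappa\,m_2\,d_H^2(n_2,n_2').$$
This excludes $d_1=0$, so $f$ is injective. Letting $m_1/m_2$ tend to $d_2^2/d_1^2$ from below shows that $f$ has distortion at most $\sqrt\kappa$. Now apply Theorem 1.

(b) Apply Theorem 2 with $D=\sqrt\kappa$ and $\varepsilon=0.1$. Rescale the sphere so that, on the cylinder, $\operatorname{dist}^2/(1.21\kappa)\le d^2\le\operatorname{dist}^2$. For each cluster $C_j$,
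$$\frac1{4|C_j|}\sum_{r,r'}d^2(\imath(r),\imath(r'))\le\min_z\sum_rd^2(z,\imath(r))\le\frac1{|C_j|}\sum_{r,r'}d^2(\imath(r),\imath(r')).$$
The first inequality follows from the triangle inequality, and the second from averaging over $z\in\imath(C_j)$. Hence every partition satisfies $\overline W/(2.42\kappa)\le\operatorname{cost}\le2\overline W$. So $f$ is $4.84\kappa$-good. ∎

With $D=1$, the suitably scaled embedding of Theorem 2 also reproduces both $W$ and $\overline W$ within a factor $(1+\varepsilon)^2$, for every partition of every dataset.

## 6 Spherical Embedding of Other Metrics

Lemma 2 is not tied to the Hamming metric. The *aspect ratio* of a finite metric space is its diameter divided by its least nonzero distance.

**Theorem 4** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Every finite metric space $U$ with $|U|\ge2$ and aspect ratio $\Lambda$ embeds with distortion at most $1+\varepsilon$ into a Ricci-positive sphere of dimension at most $C_\varepsilon\Lambda^2\log|U|$.*

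*Proof* Scale the nonzero distances $d_{ij}$ into $[4,4\Lambda]$, and let $\eta\le10^{-3}$. Take almost orthogonal unit vectors $o_i\in\mathbb R^b$, $i\in U$, with $b=\lceil C\log|U|\rceil$. Put $\ell_{ij}=|o_i-o_j|\in[1,2]$ and
$$I_{ij}=\{(1-\tau)o_i+\tau o_j:\ \eta\le\tau\le1-\eta\}.$$
The Gram matrix of at most four of the $o_i$ has eigenvalues at least $0.7$. So distinct segments $I_{ij}$ are at least $0.8\eta$ apart, and $I_{ij}$ is at distance at least $0.8$ from each $o_l$ with $l\ne i,j$.

Choose smooth functions with values in $[0,1]$ as follows:

- $\gamma_i$ equals $1$ within distance $2\eta$ of $o_i$, and $0$ beyond distance $3\eta$;
- $\gamma_{ij}$ equals $1$ on $I_{ij}$, and $0$ beyond distance $\eta/8$ from it;
- $\gamma_\infty$ equals $0$ for $|x|\le2$, and $1$ for $|x|\ge3$.

Take $\gamma_i$ and $\gamma_\infty$ radial. Take $\gamma_{ij}$ to be a function of the coordinate along $I_{ij}$ times a function of the squared distance to its line. Their gradients and the operator norms of their Hessians are then at most a constant $C_\eta$ independent of $b$. With $\phi_0=\eta/(32\Lambda)$, put
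$$\phi=\phi_0+\frac14\sum_i\gamma_i+\sum_{i<j}\frac{\ell_{ij}}{d_{ij}}\gamma_{ij}+(1-\phi_0)\gamma_\infty,\qquad G=\phi^{-2}|dx|^2 .$$
At most two of the supports meet at any point, and $\phi_0\le\phi\le1$.

Let $\phi_\lambda=1-\zeta(\lambda-1)(1-\phi)$ and $G_\lambda=\phi_\lambda^{-2}|dx|^2$. By (5), $\operatorname{Ric}_{G_\lambda}\ge-C_\eta b$. The operator $S$ is the scalar $-\dot\phi_\lambda/\phi_\lambda\le0$. Hence
$$\|S\|^2+\|\dot S\|\le C_\eta\Lambda^2,\qquad|\operatorname{div}S-d\operatorname{tr}S|=(b-1)\,\phi_\lambda\,|\nabla(\dot\phi_\lambda/\phi_\lambda)|\le C_\eta b\Lambda .$$
So this family is a $(C_\eta b,27\Lambda)$-flattening with a single block.

The straight segment gives $d_G(o_i,o_j)\le d_{ij}+16\eta\le(1+4\eta)d_{ij}$.

Conversely, consider a path of $G$-length less than $4\Lambda$ between two of the points $o_i$. It cannot reach Euclidean distance $\eta/8$ from the union of the supports of the $\gamma_i$ and $\gamma_{ij}$, since that costs at least $\eta/(8\phi_0)=4\Lambda$. So it stays in the union of the balls of radius $4\eta$ about the $o_i$ and the tubes of radius $\eta/4$ about the $I_{ij}$. The tubes are disjoint, and each meets only the two balls at its ends.

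A passage from the $i$-th ball to the $j$-th that avoids all balls in between therefore lies in the tube about $I_{ij}$. Along it $\phi\le(1+\eta)\ell_{ij}/d_{ij}$, and its Euclidean length is at least $(1-8\eta)\ell_{ij}$. So its $G$-length is at least $(1-9\eta)d_{ij}$. Summing over passages and using the triangle inequality in $U$, we get $d_G(o_i,o_j)\ge(1-9\eta)d_{ij}$. Paths of length at least $4\Lambda$ satisfy this bound trivially. Lemma 2, with $\eta$ small enough, completes the proof. ∎

For bounded aspect ratio the dimension is logarithmic in $|U|$, which is optimal by (7) with $s=1$. In contrast, normed spaces can require polynomial dimension for such metrics [11]. The exponent of $\Lambda$ cannot be lowered either.

**Theorem 5** *Let $1\le D<\sqrt2$. If the grid $\{0,\dots,l\}^2$ with the $\ell_1$ metric embeds with distortion at most $D$ into a complete $N$-dimensional manifold with $\operatorname{Ric}\ge0$, then $N\ge c_Dl^2$, where $c_D>0$ depends only on $D$.*

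*Proof* Normalize the embedding as in Theorem 1, and compose it with the map $\Theta$ of Lemma 1. For each unit square, apply (b) with $r=2$ and with $o$ the image of a corner. In a Euclidean space, the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides. So the norms of the images of the two diagonals add up to at most $2\sqrt2\,e^{1/t}$.

The $2l^2$ diagonals of unit squares form fewer than $4l$ straight chains. The ends of a chain of $j$ diagonals are at distance $2j$ in the grid. Summing (a) over the chains gives
$$\frac{4l^2}D-8l\sqrt{2Nt}\le2\sqrt2\,e^{1/t}\,l^2 .$$
It remains to fix $t$, depending only on $D$, so that $e^{1/t}<\sqrt2/D$. ∎

## 7 Conclusions and Final Remarks

The sphere proposed in [5] can represent the Hamming metric almost exactly while keeping positive Ricci curvature. The round metric needs to be changed only inside a cap, and the change depends on $s$, $a$ and the desired distortion, but not on the dataset. The price is dimension. Theorems 1–3 determine it up to constant factors among all complete manifolds of nonnegative Ricci curvature, both for distortion and for the quality of optimal k-means partitions.

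Theorem 3 concerns global minima of the k-means cost. Centroids exist on our cylinders, but we do not prove that they are unique, or that the usual iteration finds an optimal partition. It remains open whether a manifold of the optimal dimension can also allow efficient computation of centroids. We have not optimized the dependence on $\varepsilon$. In Theorem 4 the factors $\Lambda^2$ and $\log|U|$ are each necessary, but we do not know whether their product is.
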